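\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A Short Convergence Proof for Gradient-Free\\
Multi-Agent Nonconvex Nonsmooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the primal-dual method of Hajinezhad and Zavlanos, by which a network
of agents minimizes a sum of nonconvex Lipschitz functions from function values
alone. We give a short proof of its convergence rate, valid for every penalty
parameter allowed by the original theorem. The potential function is the
augmented Lagrangian plus a multiple of the stationarity gap itself, and its
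decrease follows from completing one square. After $T$ iterations with $J$
samples each, the gap is $O(1/T+1/J)$. The original theorem has $1/J^2$ in place
of $1/J$. A two-agent example shows that this is false for constants independent
of $J$, and that $1/J$ is the correct order.
\end{abstract}

\section{Introduction}

Suppose that $N\ge2$ agents, linked by a communication network, wish to solve
\begin{equation}\label{eq:sum}
\min_{a\in\R^M}\ \sum_{i=1}^N f_i(a).
\end{equation}
The cost $f_i$ need be neither convex nor differentiable. Only agent $i$ can
query it, and a query at $a$ returns a random number $\mathcal H_i(a,\xi)$ with
$\E_\xi[\mathcal H_i(a,\xi)]=f_i(a)$.

For smooth convex costs with known gradients, EXTRA \cite{extra} solves
\eqref{eq:sum} with a constant stepsize. For smooth nonconvex costs, the closely
related proximal primal-dual method was analyzed by Hong \cite{hong} and by Hong,
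Hajinezhad and Zhao \cite{proxpda}. When only function values are available,
gradients can be estimated by the Gaussian smoothing of Nesterov and Spokoiny
\cite{ns}; see also Ghadimi and Lan \cite{gl}. Hajinezhad, Hong and Garcia
\cite{zone} combined the two techniques for smooth costs. Hajinezhad and Zavlanos
\cite{hz} treated Lipschitz costs, and their Theorem~2 is our subject.

The analyses of such methods known to us take one of two routes. The first
\cite{hong,proxpda,zone,hz}, also taken by Alacaoglu and Wright \cite{aw}, bounds
the change of the multiplier by first and second differences of the primal
iterates. It then compares two consecutive optimality conditions to cancel the
second differences, and finally bounds the stationarity gap by the same
differences. The second route \cite{yi,suda,upp} follows the network average and
separately controls the disagreement and a shifted dual variable. In \cite{suda}
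this is done through a similarity transformation of the iteration matrix.

In this paper we examine a single iteration, and we ask how it changes the
stationarity gap. In suitable coordinates, the gap falls by a multiple of the
squared constraint violation, up to small errors. The squared constraint
violation is also exactly what the dual step adds to the augmented Lagrangian.
Hence a weighted sum of the two decreases. We need no bound on the multipliers or
their increments, no second differences, and no recursion for the network
average.

The ingredients have precedents. Adding a heavily weighted quadratic term to the
augmented Lagrangian is the idea of \cite{hong,proxpda}, the closest earlier
analysis; there the term is built from the constraint violation and the last
primal step. Adding instead a penalty on the gradient of the Lagrangian gives an
exact augmented Lagrangian of the kind introduced by Di Pillo and Grippo
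\cite{dg}, which serves as a merit function for stochastic sequential quadratic
programming in \cite{nak}. Normalization by the degrees appears in \cite{sh}. Our
contribution is the observation that a function of this kind decreases along the
unmodified iteration, for the elementary reason given in Lemma~\ref{lem:gap}.

The statement in \cite{hz} needs a correction. It rests on the claim that an
average of $J$ independent gradient estimates has mean square error $O(1/J^2)$,
whereas the true order is $1/J$, as in \cite{zone}. We therefore prove the
theorem for an arbitrary bound on this error. Section~\ref{sec:analysis} compares
the result with the printed statement, and Section~\ref{sec:example} shows that
the correction is unavoidable.

\medskip\noindent{\bf Notation.} The symbol $\|\cdot\|$ stands for the Euclidean
or spectral norm, and $\preceq$ for the semidefinite order. For a random vector
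$a$ we write $\nm{a}:=(\E\|a\|^2)^{1/2}$.

\section{Problem Definition and Algorithm}

The network is a connected undirected graph with largest degree $d_{\max}$. Give
agent $i$ a copy $x_i\in\R^M$ of the variable, and stack the copies into
$x\in\R^Q$, where $Q=NM$. The incidence matrix $A$ has one block row for each
edge $\{i,j\}$, which maps $x$ to $x_i-x_j$. Problem \eqref{eq:sum} becomes
\[
\min_{x\in\R^Q}\ f(x):=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax=0 .
\]
Let $D$ be the diagonal matrix that multiplies $x_i$ by the degree of $i$, and
let $\sigma_{\min}$ be the least positive eigenvalue of $A^\top A$. The signless
Laplacian $L^+:=2D-A^\top A$ is positive semidefinite, since
$x^\top L^+x=\sum_{\{i,j\}}\|x_i+x_j\|^2$. Its diagonal entries are the degrees,
so $\|L^+\|\ge d_{\max}$.

\subsection{Preliminaries}

Let $f$ be $L_0$-Lipschitz, let $\mu>0$, and let $\phi$ be a standard Gaussian
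vector in $\R^Q$. Following \cite{ns}, put $f_\mu(x):=\E f(x+\mu\phi)$. This
function is $L_0$-Lipschitz, and $|f_\mu-f|\le\mu L_0\sqrt Q$. Differentiating
the Gaussian density gives
\begin{equation}\label{eq:grad}
\nabla f_\mu(x)=\frac1\mu\,\E\big[f(x+\mu\phi)\,\phi\big].
\end{equation}
Thus $\nabla f_\mu$ is Lipschitz with constant $L_0\sqrt Q/\mu$. We write $L_1$
for any Lipschitz constant of $\nabla f_\mu$; the choice in \cite{hz} is
$2L_0\sqrt Q/\mu$. We also recall the descent inequality: if $\nabla\psi$ is
$\ell$-Lipschitz, then
\begin{equation}\label{eq:descent}
\psi(a+b)\le\psi(a)+\langle\nabla\psi(a),b\rangle+\tfrac{\ell}{2}\|b\|^2 .
\end{equation}

\subsection{The Algorithm}

Fix $\rho>0$, $x^0\in\R^Q$ and $\lambda^0=0$. At iteration $r$, agent $i$ draws
$J$ pairs $(\phi_{ij},\xi_{ij})$, with $\phi_{ij}$ standard Gaussian in $\R^M$.
All draws are independent of each other and of the past. The agent forms
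\[
G_i^r:=\frac1J\sum_{j=1}^J
\frac{\mathcal H_i(x_i^r+\mu\phi_{ij},\xi_{ij})-\mathcal H_i(x_i^r,\xi_{ij})}{\mu}
\,\phi_{ij}.
\]
With $G^r:=(G^r_1,\dots,G^r_N)$, the method of \cite{hz}, with its primal
subproblem solved in closed form, is
\begin{align}
x^{r+1}&=x^r-(2\rho D)^{-1}\big(G^r+A^\top\lambda^r+\rho A^\top Ax^r\big),
\label{eq:primal}\\
\lambda^{r+1}&=\lambda^r+\rho Ax^{r+1}.\label{eq:dual}
\end{align}
It returns the iterate whose index $u$ is drawn uniformly from
$\{0,\dots,T-1\}$. Progress is measured through the smoothed augmented Lagrangian
and the stationarity gap,
\begin{align*}
U_{\rho,\mu}(x,\lambda)&:=f_\mu(x)+\langle\lambda,Ax\rangle+\tfrac\rho2\|Ax\|^2,\\
\Phi_\mu^r&:=\nm{\nabla_xU_{\rho,\mu}(x^r,\lambda^{r-1})}^2+\nm{Ax^r}^2 .
\end{align*}
(Smoothing the penalty term as well would only add a constant to
$U_{\rho,\mu}$.) To give $\Phi_\mu^0$ a meaning we set
$\lambda^{-1}:=\lambda^0-\rho Ax^0$, so that \eqref{eq:dual} also holds for
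$r=-1$.

\section{The Convergence Analysis}\label{sec:analysis}

\noindent{\bf Assumptions A.}
\begin{itemize}
\item[A1.] $f$ is $L_0$-Lipschitz.
\item[A2.] $f$ is bounded below on $\{x:Ax=0\}$.
\item[A3.] At every point, the estimate $G$ formed from one sample per agent
satisfies $\E\|G\|^2\le L_0^2(Q+4)^2$.
\end{itemize}
Conditions A1 and A2 follow from the assumptions of \cite{hz}. Condition A3 is
not listed there but is used throughout, as the case $J=1$ of
\cite[Theorem~1]{hz}. It holds whenever
$\E_\xi|\mathcal H_i(a,\xi)-\mathcal H_i(a',\xi)|^2\le L_0^2\|a-a'\|^2$ for all
$i,a,a'$, because then
\[
\E\|G\|^2\le NL_0^2\,\E\|\phi_{11}\|^4=L_0^2\,Q(M+2).
\]
In particular, A1 implies A3 for exact oracles and for additive noise. Some
condition of this kind is necessary; see Section~\ref{sec:example}.

Applying \eqref{eq:grad} to each $f_i$ shows that $G^r$ is unbiased, and
averaging divides the variance by $J$. Hence
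\begin{equation}\label{eq:noise}
\E[G^r\mid\text{past}]=\nabla f_\mu(x^r),\qquad
\nm{G^r-\nabla f_\mu(x^r)}^2\le V,
\end{equation}
with $V=L_0^2(Q+4)^2/J$. From now on we use only A1, A2, property
\eqref{eq:noise} with some finite $V$, and the condition
\begin{equation}\label{eq:rho}
\rho\ge 12L_1d_{\max}/\sigma_{\min}.
\end{equation}
By induction all iterates are square integrable, so the expectations below are
finite.

We first choose coordinates in which the primal stepsize is one. Let
\[
S:=(2\rho D)^{1/2},\qquad y^r:=Sx^r,\qquad B:=A(2D)^{-1/2},\qquad K:=B^\top B,
\]
and define the three numbers
\[
s:=\frac{\sigma_{\min}}{2d_{\max}},\qquad
\varepsilon:=\frac{L_1}{2\rho},\qquad v:=\frac{V}{2\rho}.
\]
We have $K\preceq I$ because $L^+\succeq0$. Also $BB^\top\succeq
AA^\top/(2d_{\max})$, and these two matrices have the same rank. Together with
\eqref{eq:rho}, this gives
\begin{equation}\label{eq:spec}
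\text{the nonzero eigenvalues of $K$ lie in $[s,1]$,}\qquad
\varepsilon\le s/12\le1/12 .
\end{equation}
Since $\|S^{-1}\|^2\le1/(2\rho)$, the function $F(y):=f_\mu(S^{-1}y)$ has an
$\varepsilon$-Lipschitz gradient. Therefore
\[
U_r(y):=U_{\rho,\mu}(S^{-1}y,\lambda^r)
=F(y)+\rho^{-1/2}\langle\lambda^r,By\rangle+\tfrac12\|By\|^2
\]
has a $(1+\varepsilon)$-Lipschitz gradient. With $g^r:=\nabla U_r(y^r)$ and
$e^r:=S^{-1}(G^r-\nabla f_\mu(x^r))$, the updates \eqref{eq:primal} and
\eqref{eq:dual} read
\begin{equation}\label{eq:iter}
y^{r+1}=y^r-g^r-e^r,\qquad U_r(\cdot)=U_{r-1}(\cdot)+\langle By^r,B\,\cdot\,\rangle .
\end{equation}
By \eqref{eq:noise}, $\nm{e^r}^2\le v$, and $e^r$ has mean zero given the past,
which determines $y^r$ and $g^r$.

The gap in these coordinates, and our potential function, are
\[
\Psi^r:=\nm{\nabla U_{r-1}(y^r)}^2+\nm{By^r}^2,\qquad
P^r:=\E\big[U_{r-1}(y^r)\big]+\frac2s\,\Psi^r .
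\]
Three lemmas lead to the theorem; all proofs are in the appendix. The first lemma
carries the idea. In the model case $\varepsilon=v=0$ it says that the gap
decreases by itself.

\begin{lemma}\label{lem:gap}
For all $r\ge0$,
\[
\Psi^{r+1}\le\Psi^r-s\nm{By^r}^2+(2\varepsilon+\varepsilon^2)\big(\nm{g^r}^2+v\big)+2v .
\]
\end{lemma}

The negative term pays for the dual step. The term in $\nm{g^r}^2$ is in turn
paid for by the descent of the primal step, which yields the next lemma.

\begin{lemma}\label{lem:pot}
For all $r\ge0$, we have $P^{r+1}\le P^r-\frac1{18}\Psi^r+5v/s$.
\end{lemma}

It remains to bound the potential from below. Let
$\underline f:=\inf\{f_\mu(x):Ax=0\}$, which is finite by A2 and the bound on
$|f_\mu-f|$.

\begin{lemma}\label{lem:low}
For all $r\ge0$, we have $P^r\ge\underline f$.
\end{lemma}

Summing over the iterations gives the main result.

\begin{theorem}\label{thm:main}
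Assume A1, A2, \eqref{eq:noise} and \eqref{eq:rho}. Put
$\kappa:=\max\{2\rho d_{\max},1/\rho\}$ and
\[
\gamma_1:=18\kappa\,(P^0-\underline f),\qquad
\gamma_2:=\frac{90\,\kappa\,d_{\max}}{\rho\,\sigma_{\min}} .
\]
These constants do not depend on $T$, $J$ or $V$, and for every $T\ge1$,
\begin{equation}\label{eq:main}
\E_u[\Phi_\mu^u]\le\frac{\gamma_1}{T}+\gamma_2V .
\end{equation}
In particular, under Assumptions A and \eqref{eq:rho},
\begin{equation}\label{eq:mainJ}
\E_u[\Phi_\mu^u]\le\frac{\gamma_1}{T}+\gamma_2\,\frac{L_0^2(Q+4)^2}{J}.
\end{equation}
\end{theorem}

We now compare this with \cite[Theorem~2]{hz}. That theorem requires
\[
c\ge\frac{6\|L^+\|}{\sigma_{\min}},\qquad
\rho>b+\sqrt{b^2+6L_1^2/\sigma_{\min}},\qquad
b:=cL_1+\tfrac14(L_1+L_1^2+1).
\]
These conditions force $\rho>2cL_1\ge12L_1d_{\max}/\sigma_{\min}$, so
Theorem~\ref{thm:main} covers all of their parameters. The conclusion printed
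there is that, for some $\gamma_1',\gamma_2'>0$,
\begin{equation}\label{eq:printed}
\E_u[\Phi_\mu^u]\le\frac{\gamma_1'}{T}+\gamma_2'\,\frac{L_0(Q+4)^2}{J^2}.
\end{equation}
If the constants may depend on $J$, then \eqref{eq:printed} follows from
\eqref{eq:mainJ} with $\gamma_2'=JL_0\gamma_2$. For any unbiased estimator with
the error $V=L_0^2(Q+4)^2/J^2$ asserted in \cite{hz}, it follows from
\eqref{eq:main} with $\gamma_2'=L_0\gamma_2$. For the actual estimator and with
$\gamma_2'$ independent of $J$, which is the reading intended in \cite{hz}, we do
not prove \eqref{eq:printed}: it is false, as we show next.

\section{A Two-Agent Example}\label{sec:example}

Take two agents joined by an edge, with $M=1$, $f_1(a)=f_2(a)=|a|$ and exact
oracles. Assumptions A hold.

\begin{proposition}\label{prop:ex}
In this example, for all $\rho,\mu>0$, $J\ge1$ and $x^0$, we have
$\Phi_\mu^r\ge1/(2\rho^2J)$ for every $r\ge1$. Hence
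$\E_u[\Phi_\mu^u]\ge1/(4\rho^2J)$ for every $T\ge2$.
\end{proposition}

Letting first $T\to\infty$ and then $J\to\infty$ rules out \eqref{eq:printed}
with $\gamma_2'$ independent of $J$. So the order $1/J$ in \eqref{eq:mainJ} is
optimal. A gap of $O(1/T)$ is obtained with $J=T$ samples per iteration, but not
with the $O(\sqrt T)$ samples proposed in \cite{hz}.

The example also explains A3. Replace the first oracle by
$\mathcal H_1(a,\xi)=|a|+\xi a$, where $\xi$ has mean zero and infinite variance.
Then A1 and A2 still hold, but $G_1^0$, and with it $Ax^1$, has infinite second
moment. Thus $\Phi_\mu^1=\infty$.

\section{Conclusion}

We have shown that the augmented Lagrangian plus a multiple of the stationarity
gap is a potential function for the method of Hajinezhad and Zavlanos. This gives
their convergence theorem, with the corrected and optimal dependence on the
number of samples, from the analysis of one step. The argument uses the
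gradient-free estimator only through \eqref{eq:noise}, so it applies equally to
exact gradients of $f_\mu$ and to any unbiased estimates of bounded variance.

\appendix
\section*{APPENDIX}
\setcounter{section}{1}
In the first three proofs we write $y,g,e$ for $y^r,g^r,e^r$, and we put
$m^2:=\nm{g}^2+v$. Inner products of $e$ with linear functions of $y$ and $g$
have mean zero. In particular, $\nm{g+e}\le m$.

\subsection{Proof of Lemma \ref{lem:gap}}
Let $W:=I-K$. By \eqref{eq:spec}, $0\preceq W^2\preceq W\preceq I$ and
$K^2\succeq sK$. By \eqref{eq:iter}, $\nabla U_{r-1}(y)=g-Ky$. Completing the
square, we find
\begin{align}
\Psi^r=\nm{g-Ky}^2+\nm{By}^2
&=\E\langle g,Wg\rangle+\nm{B(y-g)}^2+\nm{Ky}^2\nonumber\\
&\ge\nm{Wg}^2+\nm{B(y-g)}^2+s\nm{By}^2.\label{eq:square}
\end{align}
The first two terms in the last line are, up to errors, the two terms of
$\Psi^{r+1}$. Indeed,
\[
\nabla U_r(y^{r+1})=Wg-Ke+\delta,\qquad \delta:=\nabla F(y^{r+1})-\nabla F(y),
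\]
where $\nm{\delta}\le\varepsilon m$ and $\nm{Wg-Ke}^2\le\nm{Wg}^2+v\le m^2$.
Consequently
\[
\nm{\nabla U_r(y^{r+1})}^2\le\nm{Wg}^2+v+(2\varepsilon+\varepsilon^2)m^2,
\qquad
\nm{By^{r+1}}^2\le\nm{B(y-g)}^2+v .
\]
Add these two bounds and apply \eqref{eq:square}.\qed

\subsection{Proof of Lemma \ref{lem:pot}}
By \eqref{eq:iter}, $U_r(y)=U_{r-1}(y)+\|By\|^2$. So \eqref{eq:descent}, applied
to $U_r$ with the step $-g-e$, gives
\[
\E[U_r(y^{r+1})]\le\E[U_{r-1}(y)]+\nm{By}^2-\nm{g}^2+\tfrac{1+\varepsilon}{2}\,m^2 .
\]
Add $2/s$ times the inequality of Lemma~\ref{lem:gap}. By \eqref{eq:spec}, the
resulting coefficient of $m^2$ is
\[
\frac{1+\varepsilon}{2}+\frac{2\varepsilon(2+\varepsilon)}{s}
\le\frac{13}{24}+\frac{25}{72}=\frac89 .
\]
Since $s\le1$, we obtain $P^{r+1}-P^r\le-\nm{By}^2-\frac19\nm{g}^2+5v/s$.
Finally,
\[
\Psi^r=\nm{g-Ky}^2+\nm{By}^2\le2\nm{g}^2+3\nm{By}^2
\le18\big(\tfrac19\nm{g}^2+\nm{By}^2\big),
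\]
which proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:low}}
Let $h:=\nabla U_{r-1}(y)$, and let $z$ be the orthogonal projection of $y$ onto
$(\ker B)^\perp$. Then $s\|z\|^2\le\|By\|^2$ by \eqref{eq:spec}. On $\ker B$ we
have $U_{r-1}=F\ge\underline f$. Hence, by \eqref{eq:descent} and
$-\langle h,z\rangle\le\frac12(\|h\|^2+\|z\|^2)$,
\[
\underline f\le U_{r-1}(y-z)
\le U_{r-1}(y)-\langle h,z\rangle+\tfrac{1+\varepsilon}{2}\|z\|^2
\le U_{r-1}(y)+\tfrac2s\big(\|h\|^2+\|By\|^2\big).
\]
Take expectations.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Summing Lemma~\ref{lem:pot} over $r=0,\dots,T-1$ and using Lemma~\ref{lem:low},
we get
\[
\frac1T\sum_{r=0}^{T-1}\Psi^r\le\frac{18(P^0-\underline f)}{T}+\frac{90v}{s},
\qquad\text{where}\quad \frac vs=\frac{d_{\max}V}{\rho\,\sigma_{\min}} .
\]
Moreover $\Phi_\mu^r\le\kappa\Psi^r$, because
$\nabla_xU_{\rho,\mu}(x^r,\lambda^{r-1})=S\,\nabla U_{r-1}(y^r)$,
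$\|S\|^2=2\rho d_{\max}$ and $Ax^r=\rho^{-1/2}By^r$. This proves
\eqref{eq:main}, and \eqref{eq:mainJ} is the case $V=L_0^2(Q+4)^2/J$.\qed

\subsection{Proof of Proposition \ref{prop:ex}}
A single sample at the point $a$ is $X=(|a+\mu\phi|-|a|)\phi/\mu$, with $\phi$
standard normal. If $a\ge0$, then $X=\phi^2$ on the event $\{\phi>0\}$. If $a<0$,
then $X=-\phi^2$ on the event $\{\phi<0\}$. Each event has probability $1/2$ and
is independent of $\phi^2$. The law of total variance therefore gives
$\Var X\ge\frac12\Var(\phi^2)=1$ for every $a$.

Here $D=I$, so by \eqref{eq:primal} the number $Ax^{r+1}$ equals
$-(G_1^r-G_2^r)/(2\rho)$ plus a function of the past. Given the past, $G_1^r$ and
$G_2^r$ are independent, and each has variance at least $1/J$. Thus
$\Phi_\mu^{r+1}\ge\nm{Ax^{r+1}}^2\ge1/(2\rho^2J)$ for all $r\ge0$. For $T\ge2$
the index $u$ is positive with probability at least $1/2$, which gives the second
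claim.\qed

\end{document}
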